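# Doubly Exponential Convergence of Norm-Bounded Unfolded RNNs with a Trainable Sensing Matrix: Architecture Design and Depth Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded networks for sparse recovery are known to converge linearly in the number of layers $d$. The reweighted-RNN of Luong, Joukovsky and Deligiannis also trains its sensing matrix, and we show that this freedom changes the order of convergence. We consider noiseless measurements, at rate $\delta$, of bounded frames whose innovations have random supports of density $\rho$ and arbitrary amplitudes. For every $\delta>2\rho$, we construct a sensing matrix and a reweighted-RNN of linear width and bounded layer norms with mean square error $\exp(-2^{\Omega(d)})$, up to a term that is linear in time and exponentially small in the dimension. No method succeeds for $\delta<2\rho$. If the layers have bounded $\ell_q$ operator norms for some $q>2$, then no sensing matrix and no width improves on $\exp(-2^{O(d)})$. This covers the norm used in the original generalization analysis. For typical Gaussian or Bernoulli sensing matrices, in contrast, networks of any width with bounded spectral norms have error at least $d^{-O(d)}$ on a suitable sparse signal distribution, up to depths nearly linear in the dimension. The results concern the best choice of parameters, not the training algorithm.

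## I. Introduction

Compressive video sensing asks for a sequence of frames $s_t\in\mathbb R^N$ given measurements $x_t=As_t$, where $A\in\mathbb R^{n\times N}$ and $n<N$. Recovery is possible when each frame differs from a prediction by a sparse vector. Deep unfolding builds a decoder by turning the iterations of a sparse recovery algorithm into trainable layers. The idea began with LISTA [2] and was carried to sequences in [3], [4].

The reweighted-RNN [1] gives each layer its own reweighting matrix and trains $A$ together with the decoder. In the experiments of [1], going from one layer to six gains almost 10 dB, while quadrupling the default width gains less than 1 dB. For convergence, [1] appeals to the linear rate proved for LISTA in [5]. That rate is tight for the LISTA recursion [6]. These analyses fix the sensing matrix and the form of the layers. Learned sensing matrices are known to help empirically [7], [8].

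We ask how fast the error can fall with depth when the sensing matrix, the weights and the width are all free. A restriction on the weights is necessary, since two unrestricted hidden layers reach any accuracy [9]. Like the generalization analysis in [1], we bound an operator norm of each layer.

**Contributions.** The signal model and the network classes are defined in Section II.

- We construct a sensing matrix and a norm-bounded reweighted-RNN with doubly exponential convergence, for exponentially many time steps. The construction works at every measurement rate above the information-theoretic threshold of the model.
- We prove that this order is optimal over all sensing matrices and all widths, when the layers are bounded in $\ell_q$ operator norm with $q>2$.
- We prove that Gaussian and Bernoulli matrices allow little more than linear convergence for networks with bounded spectral norms. The bound depends on neither the width nor the dimension, and the weights may depend on $A$ arbitrarily.

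The table lists the resulting depths for fixed $\delta>2\rho$, a large constant norm bound and large $N$. The last column concerns sequences with at most $\rho_0N$ innovations per frame, for a small constant $\rho_0$.

| Sensing matrix | Layer norm | Error $\varepsilon$ | Exact recovery |
|---|---|---|---|
| Trainable | $\ell_q$, $q>2$ | $\Theta(\log\log\frac1\varepsilon)$ | $\Theta(\log N)$ |
| Trainable | Spectral | $O(\log\log\frac1\varepsilon)$ | $O(\log N)$ |
| Gaussian or Bernoulli | Spectral | $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ | $\Omega(N/\log N)$ |

## II. A Reweighted-RNN with a Designed Sensing Layer

**Signal model.** Let $s_0=0$ and
$$s_t=Fs_{t-1}+e_t\in[-1,1]^N .$$
The known matrix $F$ has at most one nonzero entry in each row and column, of magnitude at most one. Examples are $F=0$, $F=I$ and translations. The *past* at time $t$ is $(s_0,\dots,s_{t-1})$. The process is *$\rho$-sparse* if
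$$\Pr(S\subseteq\operatorname{supp}e_t\mid\text{past})\le\rho^{|S|}\quad\text{for all }S\text{ and }t. \tag{1}$$
The amplitudes are otherwise arbitrary and may depend on $A$. The sensing matrix has $n\le\delta N$ rows, where $\delta<1$. We write $\mathrm{MSE}_t=N^{-1}\mathbb E\|\hat s_t-s_t\|_2^2$.

**The reweighted-RNN [1].** Given a dictionary $D$, put $B=AD$ and
$$W_l=Z_l\big(I-\tfrac1cB^{\mathsf T}B\big),\qquad U_l=\tfrac1cZ_lB^{\mathsf T}. \tag{2}$$
Starting from $h_t^{(0)}=Gh_{t-1}^{(d)}$, the network computes
$$h_t^{(l)}=\phi_l\big(W_lh_t^{(l-1)}+U_lx_t\big),\quad 1\le l\le d,\qquad \hat s_t=Dh_t^{(d)}. \tag{3}$$
On unit $i$, the activation $\phi_l$ is the proximal map of $v\mapsto\frac{g_{l,i}}{c}(\lambda_1|v|+\lambda_2|v-\hbar_i|)$, where $\hbar=h_t^{(0)}$ and $g_{l,i}>0$.

**The network classes.** Our lower bounds hold in a larger class. Let $\|\cdot\|_q$ also denote the $\ell_q\to\ell_q$ operator norm. For $L\ge1$, the class $\mathcal N_q(d,L)$ consists of the recursions (3), with arbitrary finite widths and arbitrary matrices, such that
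$$\|W_l\|_q\le L,\qquad \|U_lA\|_q\le L,\qquad \|D\|_q\le L .$$
Each unit has its own activation, of the form
$$\phi(u)=a_0+a_1u+\int(|u-w|-|w|)\,\mu(dw),\qquad |a_1|+\|\mu\|_{TV}\le L. \tag{4}$$
The vector $h_t^{(0)}$ and the activations may depend on the past in any way.

For a suitable constant $L$, (4) covers ReLU, soft thresholding and tanh, with any biases. The proximal map above has slopes $1,0,1,0,1$, so it is covered with $L=3$. The case $q=2$ is the spectral norm, and $q=\infty$ is the norm $\|\cdot\|_{1,\infty}$ of [1]. We constrain the product $U_lA$ because a trainable $A$ can absorb any rescaling of $U_l$.

Induction over the layers shows that, given the past,
$$e_t\mapsto\hat s_t\ \text{ is $\Lambda$-Lipschitz in }\ell_q,\qquad\Lambda=(2L)^{3d}. \tag{5}$$

**The proposed sensing matrix.** Suppose $0<2\rho<\delta$. Choose $\rho'>\rho$ and $\beta>0$ with $2\rho'+\beta<\delta$. Split a frame into $M=N/b$ blocks of a large constant length $b$, appending zero pixels if necessary. Put $k=\lceil\rho'b\rceil$. We take two kinds of measurements.

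1. Each block is measured by a Vandermonde matrix $H_0\in\mathbb R^{2k\times b}$ in which any $2k$ columns are independent.
2. Each check of a bipartite expander graph records the sum, in $\mathbb R^b$, of its neighboring blocks.

The graph comes from the existence theorem for lossless expanders [10, Ch. 13]. There are constants $\Delta_1,\Delta_2$ and $\alpha\in(0,1]$, depending only on $\beta$, with the following property. For large $M$, some graph has $M$ blocks of degree $\Delta_1$ and at most $\beta M$ checks of degree at most $\Delta_2$, and its neighborhoods satisfy
$$|\Gamma(S)|\ge\tfrac{15}{16}\Delta_1|S|\quad\text{whenever }|S|\le\alpha M. \tag{6}$$
The bound on check degrees follows by splitting checks of high degree, which preserves (6).

Let $H$ be the matrix of all these measurements. It has at most $(2k+\beta b)M\le\delta N$ rows when $b$ and $N$ are large. The rows of $A$ are an orthonormal basis of the row space of $H$.

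**The proposed algorithm.** Choose $C_H$ with $\|w\|_\infty\le C_H\|H_0w\|_1$ for every $2k$-sparse $w$. Let $u_S(y)$ be the least squares solution of $H_0u=y$ supported on $S$, and define
$$\psi_i(y)=\min_{|S|=k}\big\{u_S(y)_i+C_H\|y-H_0u_S(y)\|_1\big\},\qquad 1\le i\le b .$$
Suppose $y=H_0u$ with $u$ being $k$-sparse. Each term in the minimum is at least $u_i$, because $u-u_S(y)$ is $2k$-sparse. Equality holds when $S\supseteq\operatorname{supp}u$. Hence $\psi(H_0u)=u$.

In the algorithm, subscripts $j,j'$ denote blocks and $\operatorname{clip}$ is the projection onto $[-1,1]$. The median is the $\lceil\Delta_1/2\rceil$-th smallest value. Both act entrywise.

> **Algorithm 1.** Set $\hat s_0=0$. At each time $t$:
> 1. Put $p=F\hat s_{t-1}$.
> 2. For each block, put $z_j=\operatorname{clip}\big(p_j+\psi(H_0(s_{t,j}-p_j))\big)$.
> 3. Repeat $R$ times, for all blocks simultaneously:
> $$z_j\leftarrow\operatorname{clip}\Big(z_j+\operatorname*{med}_{i\in\Gamma(j)}\sum_{j'\in\Gamma(i)}(s_{t,j'}-z_{j'})\Big).$$
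> 4. Output $\hat s_t=z$.

The algorithm uses $s_t$ only through $Hs_t$, which is a linear function of $x_t$.

**Proposition II.1.** *There are constants $C$ and $L_0$, depending only on $\rho$ and $\delta$, with the following property. For every $d\ge C(R+1)$, Algorithm 1 is computed exactly by a $d$-layer reweighted-RNN with at most $CN$ hidden units. This network lies in $\mathcal N_q(d,L_0)$ for every $q\in[1,\infty]$.*

The proof is in Appendix A.

## III. Convergence Analysis

### A. Error bound for the proposed network

**Theorem III.1.** *Let $0<2\rho<\delta<1$. There are positive constants $c,C,L_0,d_0,N_0$, depending only on $\rho$ and $\delta$, such that the following holds for $d\ge d_0$ and $N\ge N_0$. The sensing matrix of Section II and a $d$-layer reweighted-RNN of width at most $CN$, lying in every class $\mathcal N_q(d,L_0)$, satisfy:*

*(i) For every $\rho$-sparse process and every $t$,*
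$$\mathrm{MSE}_t\le\exp(-2^{cd})+4te^{-cN}.$$

*(ii) If $d\ge C\log N$ and every $e_t$ has at most $cN$ nonzero entries, then $\hat s_t=s_t$ for all $t$.*

The proof is in Appendix B. The speed does not rest on extreme sensitivity. When $F=0$, (5) shows that at depth $O(\log\log\frac1\varepsilon)$ the network amplifies measurement noise by only a power of $\log\frac1\varepsilon$.

The condition on $\delta$ is sharp, by the usual null space argument.

**Proposition III.2.** *Let $\delta<2\rho\le1$. For every $A$ there is a $\rho$-sparse process on which every decoder has $\mathrm{MSE}_1\ge(2\lfloor\rho N\rfloor-\delta N)/(4N)$.*

*Proof.* Draw disjoint sets $S,S'$ of size $\lfloor\rho N\rfloor$ uniformly at random. Let $w$ be an extreme point of
$$\{w\in\ker A:\ \operatorname{supp}w\subseteq S\cup S',\ \|w\|_\infty\le1\}.$$
At least $2\lfloor\rho N\rfloor-n$ entries of $w$ are $\pm1$. Let $e_1$ be $w_S$ or $-w_{S'}$ with equal probability, and let later innovations vanish. This satisfies (1). The two candidates have the same measurements and differ by $w$. ∎

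### B. Lower bound for every sensing matrix

**Theorem III.3.** *Let $0<\rho<1$ and $q\in(2,\infty]$. Put*
$$\gamma=\frac{1-\delta}2,\qquad K_q=\Big(\frac{2(2L)^{3d}}{\gamma}\Big)^{2q/(q-2)},$$
*where the exponent is $2$ for $q=\infty$. Let $e_t$ be independent of the past, with independent entries that are uniform on $[-1,1]$ with probability $\rho$ and zero otherwise. Then every $A$ with at most $\delta N$ rows and every network in $\mathcal N_q(d,L)$ have*
$$\mathrm{MSE}_t\ge\frac{\gamma^3}{64}\Big(\frac\rho2\Big)^{K_q}.$$
*Moreover, the network fails to recover some $s_1\in[-1,1]^N$ with at most $K_q$ nonzero entries.*

The proof is in Appendix C. Taking $t=1$ and combining with Theorem III.1 determines the optimal order of convergence.

**Corollary III.4.** *Let $0<2\rho<\delta<1$, $q>2$, $L\ge L_0$, $d\ge d_0$ and $N\ge N_0$. Then*
$$\exp(-2^{Cd})\ \le\ \inf_{A,\ \mathcal N_q(d,L)}\ \sup_{\rho\text{-sparse}}\ \max_{1\le t\le T}\mathrm{MSE}_t\ \le\ \exp(-2^{cd})+4Te^{-cN},$$
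*where $C$ depends only on $\rho,\delta,q,L$. A reweighted-RNN attains the upper bound.*

### C. Lower bound for random sensing matrices

The spectral norm is the natural one for dense random matrices, since iterative soft thresholding has bounded spectral norms. The argument of Theorem III.3 gives nothing at $q=2$. We use instead a property of the row space.

Call $A$ *$\kappa$-spread* if every unit vector in its row space has at least $\kappa N$ entries of magnitude at least $\kappa/\sqrt N$.

Suppose $A$ has $n\le\delta N$ rows of independent standard Gaussian or $\pm1$ entries, and $N$ is large. With probability $1-e^{-\Omega(N)}$, its row space satisfies $\|v\|_1\ge c'\sqrt N\|v\|_2$ for some $c'=c'(\delta)>0$ [11]. By the Cauchy–Schwarz inequality, $A$ is then $(c'^2/4)$-spread.

**Theorem III.5.** *Let $0<\rho,\delta,\kappa<1$. There are $c,C>0$, depending only on these numbers, such that the following holds whenever $d\log(2Ld)\le cN$. There is a distribution on vectors in $[-1,1]^N$ with at most $\rho N$ nonzero entries, which satisfies (1) and does not depend on $A$. If $e_t$ has this distribution and is independent of the past, then every $\kappa$-spread $A$ with at most $\delta N$ rows and every network in $\mathcal N_2(d,L)$ have*
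$$\mathrm{MSE}_t\ge(2Ld)^{-Cd}.$$
*In particular, exact recovery of all such sparse vectors requires $d\log(2Ld)>cN$.*

The proof is in Appendix D. The signal is a sum of sparse components at many amplitude scales. Because $A$ is spread, the coarse components push most units away from their kinks. The network is then nearly linear in the finest component, and a linear map cannot recover that component. A Hilbert seminorm measures this near-linearity, so the width never enters.

For small $\rho$ and $F=0$, the exponent is sharp up to the factor $\log d$, by the standard analysis of soft thresholding. Let $s_t$ be $s$-sparse, and let $A$ have restricted isometry constant at most $1/4$ at order $4s$. Normalized Gaussian and Bernoulli matrices with $\lfloor\delta N\rfloor$ rows satisfy this with high probability for $s\le c(\delta)N$ [10, Ch. 9]. Take $D=Z_l=I$, $G=0$, unit step size, and threshold $2^{-l-1}$ in layer $l$.

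Suppose the previous iterate has error at most $r=2^{1-l}\sqrt s$ and at most $s$ nonzero entries outside the true support. The next pre-activation is $s_t+\nu$, where $\nu$ has norm at most $r/4$ on any $2s$ coordinates. So at most $s$ entries of $\nu$ exceed the threshold, and the new error is at most $r/4+r/4$. Hence $\mathrm{MSE}_t\le4^{-d}$.

### D. Comparison with existing bounds

**Unfolded networks.** The rates in [5], [6] are linear, and the lower bound in [6] concerns one recursion. The superlinear rate in [12] uses parameters chosen for each instance and amplitudes bounded away from zero. Theorem III.1 uses one set of parameters for all amplitudes.

**General decoders.** Celentano, Montanari and Wu [13] give sharp lower bounds for first-order methods, which use a Gaussian $A$ only through products with $A$ and $A^{\mathsf T}$. Theorem III.5 has cruder constants, but allows all norm-bounded weights. It also shows that, for Gaussian matrices and large $N$, the two-hidden-layer decoders of [9] must have spectral norms growing polynomially in $1/\varepsilon$.

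**Coding and designed matrices.** The ingredients of Algorithm 1 are classical.

- Doubly exponential error decay goes back to Gallager [14], and expander decoding to Sipser and Spielman [15].
- Expander sensing with exact recovery appears in [16], and median updates in [17].
- Protecting short inner blocks with an expander code is a standard form of concatenation.
- Conditions such as (1) are used in fault tolerance [18].

With a known amplitude distribution, spatial coupling reaches rate $\rho$ [19]. Our threshold is $2\rho$ because the amplitudes are arbitrary. To our knowledge, the norm-bounded recurrent realization and the two depth lower bounds are new.

## IV. Conclusions

For norm-bounded unfolded networks, the choice of sensing matrix changes the order of convergence. A suitable matrix lets a reweighted-RNN reach error $\varepsilon$ with $O(\log\log\frac1\varepsilon)$ layers, at every rate above $2\rho$. This is optimal under $\ell_q$ constraints with $q>2$. A Gaussian or Bernoulli matrix requires nearly $\log\frac1\varepsilon$ layers under spectral constraints, at any width.

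We have not proved a lower bound for arbitrary sensing matrices at $q=2$, nor removed the factor $\log d$ from the exponent in Theorem III.5. The constants in the construction grow rapidly as $\delta$ approaches $2\rho$. Whether gradient training finds such parameters remains open.

## Appendix A. Proof of Proposition II.1

**A ReLU network.** Absolute values, minima, maxima and clipping are computed exactly by fixed ReLU networks. So are $\psi$ and, through a sorting network, the median. Signed values are carried as their positive and negative parts.

One time step of Algorithm 1 is therefore a ReLU network of depth at most $C(R+1)$ and width $O(N)$. Its inputs $p$ and $Hs_t$ are available to every layer. We insert copying layers to reach depth $d$, and let the last layer hold $(\hat s_t)_+$ and $(-\hat s_t)_+$.

This network consists of fixed components wired along a graph of bounded degree. Every weight matrix thus has bounded entries and boundedly many nonzero entries in each row and column. The frames are bounded and $z$ is clipped after every step. Hence all biases and pre-activations are bounded by a constant $\vartheta$, independent of $N$, $d$ and $t$.

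**The activations.** Divide the hidden units into four groups:

- output units $z^+,z^-\in\mathbb R^N$;
- a register of $N$ units;
- work units;
- one constant unit for each work or output unit.

Let $Dh=z^+-z^-$. Let $G$ write $F(z^+-z^-)$ into the register, copy the constant units, and set all other units to zero. Initially the constant units equal one and the rest vanish.

Take $c=2$, $g_{l,i}=1$ and $\lambda_1=\lambda_2=\vartheta$. The penalty $\frac\vartheta2(|v|+|v-\hbar_i|)$ is minimal at $v=\hbar_i$, so its proximal map fixes $\hbar_i$. Identity weights therefore preserve the register and the constant units through all layers.

On the work and output units $\hbar_i=0$, and the activation is soft thresholding at level $\vartheta$. It sends $u+\vartheta$ to $u_+$ whenever $u\ge-2\vartheta$. The constant units supply this shift and the biases. So the work units can run the ReLU network, with its last layer written to $z^\pm$.

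This defines matrices $W_l$ that never read the output units, and input terms $\tilde U_lHs_t$. Put $U_l=\tilde U_lHA^{\mathsf T}$, so that $U_lA=\tilde U_lH$. The matrices $W_l$, $U_lA$, $D$ and $G$ have bounded absolute row and column sums. Their $\ell_q$ operator norms are therefore bounded uniformly in $q$.

**The coupling (2).** We have $B=[A,-A,0]$, so $BB^{\mathsf T}=2I$ and $W_lB^{\mathsf T}=0$. Set $Z_l=U_lB+W_l$. Then
$$\tfrac12Z_lB^{\mathsf T}=U_l,\qquad Z_l(I-\tfrac12B^{\mathsf T}B)=Z_l-U_lB=W_l .\qquad∎$$

## Appendix B. Proof of Theorem III.1

Call block $j$ *wrong* if $z_j\ne s_{t,j}$. A random set $E$ of blocks is *$\pi$-rare on an event $\Omega$* if $\Pr(S\subseteq E,\ \Omega)\le\pi^{|S|}$ for every fixed $S$. Put $K=\alpha M/3$ and $C_0=(2\Delta_1\Delta_2)^2$.

**Lemma B.1.** *Let $E$ and $E'$ be the sets of wrong blocks before and after one round of Step 3. If $|E|\le K$, then $|E'|\le|E|/2$. If $|E|\le K$ on $\Omega$ and $E$ is $\pi$-rare on $\Omega$, then $E'$ is $C_0\pi^2$-rare on $\Omega$.*

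*Proof.* Suppose more than half the checks of block $j$ contain no wrong block other than $j$. Then the median equals $s_{t,j}-z_j$, and $j\notin E'$. In particular, $E'$ is empty if $E$ is.

Let $S\subseteq E'$ with $1\le|S|\le K$, and put $T=E\cap\Gamma(\Gamma(S))$. We claim that $|T|\ge2|S|$.

Otherwise $Y=S\cup T$ has size at most $3|S|\le\alpha M$. Each $j\in S$ has at least $\Delta_1/2$ checks that contain another member of $Y$. On the other hand, by (6), the number of edges from $Y$ to checks meeting $Y$ at least twice is at most
$$2\big(\Delta_1|Y|-|\Gamma(Y)|\big)\le\tfrac18\Delta_1|Y|<\tfrac12\Delta_1|S| .$$
This contradiction proves the claim.

If $1\le|E|\le K$ and $|E'|>|E|/2$, the claim with $|S|=\lfloor|E|/2\rfloor+1$ gives $|E|\ge2|S|>|E|$, which is impossible. This proves the first assertion.

For the second, only sets with $|S|\le K$ matter. A union bound over the subsets of $\Gamma(\Gamma(S))$ of size $2|S|$ gives
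$$\Pr(S\subseteq E',\ \Omega)\le\binom{\Delta_1\Delta_2|S|}{2|S|}\pi^{2|S|}\le(C_0\pi^2)^{|S|}.\qquad∎$$

**Fresh errors.** Let $X_j$ count the nonzero entries of $e_t$ in block $j$, and let $J_t=\{j:X_j>k\}$. For $\lambda>0$, expanding the product and using (1) gives
$$\mathbb E\Big[\prod_{j\in S}(1+\lambda)^{X_j}\ \Big|\ \text{past}\Big]\le(1+\lambda\rho)^{b|S|}.$$
Since $\rho<\rho'$, a small $\lambda$ makes $1+\lambda\rho<(1+\lambda)^{\rho'}$. By Markov's inequality,
$$\Pr(S\subseteq J_t\mid\text{past})\le\pi_0^{|S|},\qquad \pi_0=\Big(\frac{1+\lambda\rho}{(1+\lambda)^{\rho'}}\Big)^{b}.$$
The graph constants do not depend on $b$. We can thus fix $b$ so large that $\pi_0\le\min\{1/(4C_0),\ \alpha/(6e^2)\}$.

Let $\Omega_t$ be the event that $|J_{t'}|\le K/2$ for all $t'\le t$. With $u=\lceil K/2\rceil$,
$$\Pr(\Omega_t^c)\le t\binom Mu\pi_0^u\le te^{-\alpha M/6}.$$

**Induction over time.** Put $\pi_*=2^{-2^R}/C_0$. Let $R$ be large enough that $2^R\ge2b$ and $b\pi_*^{1/b}\le1/(4C_0)$. Let $E_t$ be the set of wrong blocks of $\hat s_t$. We show that, on $\Omega_t$, the set $E_t$ has size at most $2^{-R}K$ and is $\pi_*$-rare. This is trivial for $t=0$.

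Let $I_t$ be the set of blocks on which $F(s_{t-1}-\hat s_{t-1})$ is nonzero. Under $F$, each block receives pixels from at most $b$ blocks and sends pixels to at most $b$ blocks. So $|I_t|\le b|E_{t-1}|\le K/2$ on $\Omega_{t-1}$.

If $S\subseteq I_t$, choose a wrong predecessor for each member of $S$. There are at most $b^{|S|}$ choices, and each involves at least $|S|/b$ distinct blocks. Hence $I_t$ is $b\pi_*^{1/b}$-rare on $\Omega_{t-1}$.

On a block outside $I_t\cup J_t$, the vector $s_{t,j}-p_j$ equals $e_{t,j}$ and is $k$-sparse. Step 2 recovers that block. So on $\Omega_t$ at most $K$ blocks are wrong after Step 2. Both $I_t$ and $\Omega_{t-1}$ are determined by the past. Summing over the ways to split $S$ between $I_t$ and $J_t$ gives
$$\Pr(S\subseteq I_t\cup J_t,\ \Omega_t)\le(b\pi_*^{1/b}+\pi_0)^{|S|}\le(2C_0)^{-|S|}.$$
By Lemma B.1, each round halves the number of wrong blocks and squares the quantity $C_0\pi$, which starts at $1/2$. After $R$ rounds, both induction claims hold.

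**Conclusion.** Every pixel error is at most $2$, so
$$\mathrm{MSE}_t\le4\pi_*+4te^{-\alpha M/6}.$$
Proposition II.1 allows $R\ge d/C-2$, which proves (i).

In (ii), a small enough $c$ makes $\Omega_t$ hold for all $t$. The bound $|E_t|\le2^{-R}K$ is deterministic on this event, and it is less than one when $d\ge C\log N$. ∎

## Appendix C. Proof of Theorem III.3

Fix the past and write $\hat s_t=Fs_{t-1}+f(e_t)$. The map $f$ is invariant under $\ker A$ and is $\Lambda$-Lipschitz in $\ell_q$, by (5).

Let $P$ be the orthogonal projection onto $\ker A$. Since $\operatorname{tr}P\ge2\gamma N$, at least $\gamma N$ indices $j$ have $P_{jj}\ge\gamma$. Fix one, and let $w$ be the $j$-th column of $P$. Then $w_j\ge\gamma$ and $\|w\|_2\le1$.

Put $\eta=K_q^{-1/2}$ and $T=\{i:|w_i|>\eta\}$. Then $j\in T$, $|T|\le K_q$, and
$$\|w_{T^c}\|_q\le\eta^{1-2/q}=\frac{\gamma}{2\Lambda}.$$
For any $e$, put $e'=e+w_T/2$. Invariance under the kernel gives $f(e')=f(e-w_{T^c}/2)$. Hence $|f_j(e')-f_j(e)|\le\gamma/4$, whereas $e'_j-e_j\ge\gamma/2$. It follows that
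$$(f_j(e)-e_j)^2+(f_j(e')-e'_j)^2\ge\gamma^2/32. \tag{7}$$
Taking $e=0$ proves the last assertion of the theorem.

Now draw the entries of $e$ in $T$ uniformly from $[-\frac12,\frac12]$, and the other entries from the prior, all independently. The laws of $e$ and $e'$ both have density at most $(2/\rho)^{|T|}$ with respect to the prior. Averaging (7) gives
$$2(2/\rho)^{|T|}\ \mathbb E\big(f_j(e_t)-e_{t,j}\big)^2\ge\gamma^2/32 .$$
Sum over the admissible indices $j$ and average over the past. ∎

## Appendix D. Proof of Theorem III.5

Fix the past, and let $V$ be the row space of $A$. Until the last step, $C$ denotes constants that depend only on $\kappa$. Put
$$u_0=\kappa^{3/2}/4,\qquad\tau=u_0/4,\qquad\theta=(1-\kappa/64)^{1/2}.$$

**The signal.** Let $m\le\rho N$ be a positive integer, to be chosen later. Put $r=\lfloor\rho N/m\rfloor$ and $p=r/N$, so that $p\ge\rho/(2m)$.

Let $\xi$ have independent random signs on a uniformly random set $\mathcal R$ of $r$ coordinates, and vanish elsewhere. With independent copies $\xi_1,\dots,\xi_m$, take
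$$e=e_t=\sum_{k=1}^m\tau^k\xi_k .$$
Then $\|e\|_\infty\le1$, and $e$ has at most $\rho N$ nonzero entries. Also $\Pr(S\subseteq\operatorname{supp}e)\le(mp)^{|S|}\le\rho^{|S|}$.

For every $v$,
$$\mathbb E\langle v,\xi\rangle^2=p\|v\|_2^2,\qquad \mathbb E\langle v,\xi\rangle^4\le3\,\mathbb E\|v_{\mathcal R}\|_2^4\le3p\|v\|_2^4. \tag{8}$$

**Distance from a kink.** For $u\in\mathbb R$ and $y\ge0$, define
$$\omega(u,y)=\min\{y,\ u_0y^2/|u|\},\qquad\omega(0,y)=y .$$
This function is positively homogeneous. Its partial derivatives are bounded by $1/u_0$ and $2$, so it is $(2/u_0)$-Lipschitz. It is small when the value $u$ is far from zero compared with the slope $y$.

**Lemma D.1.** *For $u\in\mathbb R$ and $v\in V$,*
$$\mathbb E\,\omega\Big(\frac u\tau+\frac{\langle v,\xi\rangle}{\sqrt p},\ \|v\|_2\Big)^2\le\theta^2\,\omega(u,\|v\|_2)^2 .$$

*Proof.* By homogeneity, assume $\|v\|_2=1$. Put $X=\langle v,\xi\rangle/\sqrt p$, a symmetric variable with variance one.

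Consider the fraction of indices in $\mathcal R$ with $|v_j|\ge\kappa/\sqrt N$. It has mean at least $\kappa$, so it is at least $\kappa/2$ with probability at least $\kappa/2$. On that event $\|v_{\mathcal R}\|_2^2\ge p\kappa^3/2$.

Given $\mathcal R$, the Paley–Zygmund inequality shows that $\langle v,\xi\rangle^2\ge\|v_{\mathcal R}\|_2^2/2$ with probability at least $1/12$. Thus $\Pr(|X|\ge2u_0)\ge\kappa/24$. By symmetry,
$$\Pr(|a+X|\ge2u_0)\ge\kappa/48\quad\text{for every }a .$$

If $|u|\le u_0$, then $\omega(u,1)=1$, and the left side of the lemma is at most $1-\frac34\cdot\frac\kappa{48}=\theta^2$.

If $|u|>u_0$, split according to whether $|X|>|u|/(2\tau)$. By Chebyshev's inequality, the left side is at most
$$\frac{4\tau^2}{u^2}+\frac{4\tau^2u_0^2}{u^2}\le\frac{u_0^2}{2u^2}=\frac12\,\omega(u,1)^2 .\qquad∎$$

**A seminorm for near-linearity.** We work in $L^2$ of the finite probability space of $(\xi_1,\dots,\xi_m)$. Put $\sigma_k=\tau^k\sqrt p$ and $\zeta_k=\sum_{i>k}\tau^i\xi_i$.

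For $0\le k<m$, let $\mathcal A_k$ be the linear space of random variables
$$f=\sigma_ku+\langle v,\zeta_k\rangle, \tag{9}$$
where $u\in\mathbb R$ and $v\in V$ are arbitrary functions of $\xi_1,\dots,\xi_k$. Let $\mathcal A_{-1}$ be the constants.

These spaces are nested. Passing from $k$ to $k+1$ keeps $v$ and replaces $u$ by $u/\tau+\langle v,\xi_{k+1}\rangle/\sqrt p$. By (8),
$$\|f\|_{L^2}^2\ge\tau^2\sigma_k^2\ \mathbb E\big(u^2+\|v\|_2^2\big). \tag{10}$$
In particular, the representation (9) is unique. Define
$$b_k(g)=\frac{\operatorname{dist}_{L^2}(g,\mathcal A_k)}{\sigma_k},\qquad [g]^2=\sum_{k=-1}^{m-1}\theta^{-k}\,b_k(g)^2 .$$
This seminorm vanishes on constants. It has the form $[g]=\|\mathcal Tg\|$ for a linear map $\mathcal T$ into a Hilbert space.

The next lemma is an analogue, for sparse signals, of the theorem of Bourdaud–Meyer [20] and Oswald [21] that $g\mapsto|g|$ preserves smoothness slightly above one. We prove it directly.

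**Lemma D.2.** *Every $g$ satisfies $\big[\,|g|\,\big]\le Cp^{-1/2}[g]$.*

*Proof.* For $f$ as in (9), put $Q_k(f)=\big\|\omega(u,\|v\|_2)\big\|_{L^2}$. For $f,f'\in\mathcal A_k$ we claim
$$Q_{k+1}(f)\le\theta\,Q_k(f)\qquad(k\le m-2), \tag{11}$$
$$Q_k(f+f')\le Q_k(f)+C\|f'\|_{L^2}/\sigma_k, \tag{12}$$
$$b_k(|f|)\le Cp^{-1/2}Q_k(f). \tag{13}$$
Inequality (11) is Lemma D.1, applied conditionally on $\xi_1,\dots,\xi_k$. Inequality (12) follows from (10) and the Lipschitz bound on $\omega$.

For (13), condition on $\xi_1,\dots,\xi_k$, and put $Y=\langle v,\zeta_k\rangle$ and $y=\|v\|_2$. By (8) and Minkowski's inequality,
$$\mathbb EY^2\le\sigma_k^2y^2,\qquad\mathbb EY^4\le\sigma_k^4y^4/p .$$
With $\operatorname{sgn}0=1$, the variable $\operatorname{sgn}(u)f$ belongs to $\mathcal A_k$. It differs from $|f|$ by at most $2|Y|\,\mathbf 1\{|Y|\ge\sigma_k|u|\}$. The conditional second moment of this difference is at most
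$$4\sigma_k^2\min\Big\{y^2,\ \frac{y^4}{pu^2}\Big\}\le\frac{4\sigma_k^2}{pu_0^2}\ \omega(u,y)^2 .$$
Averaging proves (13).

Now let $g_k$ be the orthogonal projection of $g$ onto $\mathcal A_k$. Since the spaces are nested, $\|g_{k+1}-g_k\|_{L^2}\le\sigma_kb_k(g)$.

Apply (10) to $g_0-g_{-1}$ and use $\omega(u,y)\le y$. This gives $Q_0(g_0)\le Cb_{-1}(g)$. For $0\le k\le m-2$, (11) and (12) give
$$Q_{k+1}(g_{k+1})\le\theta\,Q_k(g_k)+Cb_k(g).$$
Iterating,
$$\theta^{-k/2}Q_k(g_k)\le C\sum_{i=-1}^{k-1}\theta^{(k-1-i)/2}\cdot\theta^{-i/2}b_i(g).$$
By Young's convolution inequality,
$$\sum_{k=0}^{m-1}\theta^{-k}Q_k(g_k)^2\le C[g]^2 .$$
Finally, the absolute value is 1-Lipschitz. So $b_{-1}(|g|)\le b_{-1}(g)$, and for $k\ge0$, by (13),
$$b_k(|g|)\le b_k(g)+Cp^{-1/2}Q_k(g_k).$$
Summing the squares with weights $\theta^{-k}$ proves the lemma. ∎

**Passing through the network.** For a random vector $h$, put $[h]^2=\sum_i[h_i]^2$. Because the seminorm comes from a Hilbert space,
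$$[Wh]\le\|W\|_2\,[h]$$
for matrices of any size. The seminorm ignores constants, so Lemma D.2 and (4) give
$$[\phi_l(h)]\le CLp^{-1/2}[h].$$

The rows of $U_lA$ lie in $V$. Every entry of $U_lx_t$ therefore belongs to $\mathcal A_0$, and only the term $k=-1$ contributes to its seminorm. By (8),
$$[U_lx_t]\le\|U_lA\|_F\le L\sqrt N .$$
The vector $h_t^{(0)}$ is constant given the past. Induction over (3) now yields
$$[\hat s_t]\le(CL/\sqrt p)^{3d}\sqrt N. \tag{14}$$

**The target is not nearly linear.** Given $\xi_1,\dots,\xi_{m-1}$, the $j$-th entry of $s_t$ is a constant plus $\tau^m\xi_{m,j}$. Its squared distance from $\mathcal A_{m-1}$ is $\sigma_m^2$ times the squared distance of the $j$-th coordinate vector from $V$. Summing over $j$ gives
$$\sigma_m^2(N-\dim V)\ge\sigma_m^2(1-\delta)N .$$
The distance of $\hat s_t$ from $(\mathcal A_{m-1})^N$ is at most $\sigma_{m-1}\theta^{(m-1)/2}[\hat s_t]$. By the triangle inequality and (14),
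$$\Big(\frac1N\,\mathbb E\|\hat s_t-s_t\|_2^2\Big)^{1/2}\ge\sigma_m\Big(\sqrt{1-\delta}-\tau^{-1}\theta^{(m-1)/2}\big(CL\sqrt{2m/\rho}\big)^{3d}\Big).$$

Take $m=\lceil C_1d\log(2Ld)\rceil$, where $C_1$ depends on $\rho,\delta,\kappa$. For large $C_1$, the subtracted term is at most $\frac12\sqrt{1-\delta}$. The assumption $d\log(2Ld)\le cN$, with $c$ small, ensures $m\le\rho N$. Averaging over the past, we obtain
$$\mathrm{MSE}_t\ge\frac{(1-\delta)\rho}{8m}\,\tau^{2m}\ge(2Ld)^{-C_2d},$$
with $C_2$ depending only on $\rho,\delta,\kappa$. ∎
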